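# Optimal Waitlist Experiments without Forecasts via Priority Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

An agency that rations a service through a waitlist can evaluate it by randomizing priorities. Existing designs of this kind are tuned to a forecast of demand and supply, and it is not known what the agency loses by keeping a queue at all. We show that a priority lottery that uses no forecast is optimal among all allocation rules and all estimators, for the trade-off between serving need and estimating effects. When applicants wait until served, an explicit random perturbation of the need score comes within $O(n^{-1/2})$ per applicant of a planner who knows all future arrivals and budgets. This holds for the effect on recipients, for every arrival and budget sequence. A companion result covers the average treatment effect. When applicants may leave or face eligibility restrictions, foresight does matter. We determine the exact fraction of the planner's value that an online procedure can guarantee, and a priority lottery attains it. The same lotteries give exactly unbiased estimates of effects by waiting time, with asymptotically valid confidence intervals, under arbitrarily endogenous arrivals and departures.

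## 1 Introduction

Housing authorities and other public agencies often give each new vacancy to the highest-priority applicant on a waitlist. Lee, Sundberg, Welle and Wilder (2026) observed that such an agency can run an experiment without changing this rule, by randomizing the priorities. They choose the randomization to balance the need of those served against the variance of an effect estimate.

Their designs are computed from the covariate distribution and the fraction of applicants who can be served. The analysis assumes that supply tracks enrollment, that arrivals are independent of covariates, that nobody leaves, and that outcomes do not depend on the timing of service. An agency can rarely count on these conditions. The optimization also ranges only over queue designs. This leaves a basic question: how much better could the agency do if it knew the future and could allocate in any way it liked?

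We answer this question in two parts.

First, when nobody leaves, foresight and freedom from the queue are asymptotically worth nothing (Theorems 2–4). Let applicant $i$ have need $u_i$ and outcome uncertainty $\sigma_i$, and let $\lambda$ be the price of estimation error. Draw $U_i$ uniformly on $[0,1]$, and serve the applicants with nonnegative scores in order of

$$
u_i-\frac{\lambda\sigma_i^2}{(1-U_i)^2}
\qquad\text{or}\qquad
u_i+\frac{\lambda\sigma_i^2}{U_i^2}-\frac{\lambda\sigma_i^2}{(1-U_i)^2}.
$$

The first score is optimal for the effect on recipients, and the second for the average treatment effect (ATE). Neither involves the budget, the horizon or the other applicants.

Second, when applicants may leave, no online procedure can guarantee more than an explicit fraction $\Gamma\in[1-1/\mathrm e,1)$ of the clairvoyant value. A priority lottery guarantees this fraction (Theorem 5). In both parts, the competing procedures may adapt to observed outcomes and use biased estimators.

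Our main tool is an exact risk formula for priority lotteries (Theorem 1). It allows outcomes to depend on the timing of service, an extension that Lee et al. leave open.

**Relevant literature:** Wilder and Welle (2025) pose the trade-off between need and precision for one-shot allocation, and estimate the required shadow prices from a covariate sample. Owen and Varian (2020) study a related trade-off in tie-breaker designs. Abdulkadiroğlu et al. (2017) and de Chaisemartin and Behaghel (2020) estimate effects from given assignment lotteries. The former use cutoffs to approximate propensity scores in large markets.

Our estimator descends from priority sampling (Duffield et al., 2007), which is nearly optimal for a single sample-size constraint (Szegedy, 2006). The unweighted case of Theorem 1 can be viewed as an instance of the threshold substitution principle of Ting (2017). Our bounds on competing procedures adapt those of Godambe and Joshi (1965) and Armstrong (2022).

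The design argument uses the virtual-value identity of auction theory (Myerson, 1981; Bulow and Roberts, 1989). With departures, a priority lottery is a version of the Ranking algorithm (Karp et al., 1990), and we use the primal–dual analysis of Devanur et al. (2013). Devanur and Jain (2012) found optimal ratios for online matching with concave returns and divisible items; see also Patton (2025). Our constant $\Gamma$ and hard instance are counterparts of theirs. What is new is that fixed, independent priorities attain this ratio with indivisible slots, for an objective that includes the actual risk of an estimator.

## 2 Basic setup and priority lotteries

Applicants $1,\dots,n$ are numbered in order of arrival, and treatment slots $1,\dots,B$ in order of release. A slot is assigned when it is released, or else it expires. Let $N_i\subseteq\{1,\dots,B\}$ be the set of slots for which $i$ would be present and eligible if still unserved. The agency observes $N_i$ only until $i$ is served.

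We say that *nobody leaves* if every $N_i$ has the form $\{\alpha_i,\dots,B\}$, possibly empty. This is the model of Lee et al., with arbitrary arrivals, budgets and number of periods.

Applicant $i$ has outcome $y_{is}$ if given slot $s$, and $y_i^0$ if never served. We write $Z_i$ for the service indicator, $s_i$ for the slot received and $Y_i$ for the observed outcome. At intake the agency records a need score $u_i\in(0,1]$, a prediction $\mu_i$ of $y_i^0$, and an uncertainty scale $\sigma_i>0$.

The sets $N_i$, the intake records and the potential outcomes are all fixed, so arrivals and departures may be related to outcomes in any way. We do assume that these quantities do not respond to the lottery, as is plausible when draws are not disclosed.

A *priority lottery* gives each applicant a cap $\kappa_i\in(0,1)$ and a nonincreasing score function $S_i:[0,\kappa_i]\to[0,\infty]$. Applicants draw independent uniform numbers $U_i$. Applicant $i$ is *listed* if $U_i\le\kappa_i$, and then keeps the score $S_i(U_i)$. Each slot $s$ goes to the listed, unserved applicant with $s\in N_i$ whose score is highest. Ties go to the earlier arrival.

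Scores with $K$ possible values give $K$ first-in, first-out queues. The unlisted applicants form a bottom tier that is never reached.

## 3 What do the realized cutoffs identify?

For known weights $a_{is}$, consider

$$
\Delta_a=\sum_{i:\,Z_i=1}a_{is_i}\,(Y_i-y_i^0).
$$

The choice $a\equiv1$ gives the total effect of the program on its recipients, which we call $\Delta$. If $a_{is}$ indicates that slot $s$ is released between three and six months after $i$ arrives, then $\Delta_a$ is the total effect on those served after such a wait. Dividing by the observed number of these recipients gives an average effect.

The propensity score $\mathbb P(Z_i=1)$ cannot be computed in general, since it depends on when the recipients would have left. We work with conditional probabilities instead.

Run the waitlist without applicant $i$. Let $c_{is}$ be the probability that a fresh draw for $i$ would be listed and would outrank the winner of slot $s$ in this run. If the slot is unfilled, $c_{is}=\kappa_i$. With empty maxima equal to zero, put

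$$
e_i=\max_{s\in N_i}c_{is},\qquad
p_{is}=\mathbb 1\{s\in N_i\}\Big(c_{is}-\max_{s'\in N_i,\ s'<s}c_{is'}\Big)_+ .
$$

**Lemma 1.** *Given the other draws, $i$ receives slot $s$ with probability $p_{is}$, and $Z_i=\mathbb 1\{U_i\le e_i\}$ almost surely. If $Z_i=0$, then $e_i$ and all $p_{is}$ can be computed from the agency's records.*

Let $\bar a_i=\sum_sa_{is}p_{is}$ and $q_i=\sum_sa_{is}^2p_{is}+\bar a_i^2/(1-e_i)$. Define

$$
\widehat\Delta_a=\sum_iw_i(Y_i-\mu_i),\qquad
w_i=\begin{cases}a_{is_i},&Z_i=1,\\ -\bar a_i/(1-e_i),&Z_i=0,\end{cases}
\qquad
\widehat V_a=\sum_{i:\,Z_i=0}\frac{q_i\,(Y_i-\mu_i)^2}{1-e_i}.
$$

Both statistics use conditional probabilities only for unserved applicants, so both can be computed. Write $r_i=y_i^0-\mu_i$.

**Theorem 1 (Exact risk).** *For every waitlist, priority lottery and choice of weights, $\mathbb E(\widehat\Delta_a-\Delta_a)=0$ and*

$$
V_a\equiv\mathbb E(\widehat\Delta_a-\Delta_a)^2=\sum_ir_i^2\,\mathbb Eq_i=\mathbb E\widehat V_a .
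$$

*In particular,*

$$
\mathbb E(\widehat\Delta-\Delta)^2=\sum_ir_i^2\,\mathbb E\frac{e_i}{1-e_i}. \tag{1}
$$

*If $a^1,\dots,a^k$ are the indicators of disjoint ranges of waiting time, then $\sum_lV_{a^l}$ is at most (1).*

Competition for slots therefore contributes no covariance terms, at any sample size. The reason is that the error is a martingale when applicants are revealed in order of priority. By the last statement, a design that controls (1) also controls the whole breakdown of the effect by waiting time. Appendix A gives confidence intervals.

## 4 Which lottery should be run?

An *environment* is a list $(N_i,u_i,\mu_i,\sigma_i)_{i\le n}$. A *procedure* is a randomized rule for assigning the slots in turn, together with an estimator $\widetilde\Delta$. The rule may use an applicant's observed outcome once that applicant has been served or the last slot of $N_i$ has passed. A *clairvoyant* procedure knows the environment in advance. An *online* procedure learns whether $s\in N_i$ only when slot $s$ is released.

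Fix $\lambda>0$. The value of a procedure in an environment is

$$
J=\inf_y\ \mathbb E\Big[\sum_iu_iZ_i-\lambda(\widetilde\Delta-\Delta)^2\Big], \tag{2}
$$

where the infimum is over potential outcomes with $|y_i^0-\mu_i|\le\sigma_i$. Both terms are typically of order $n$, and varying $\lambda$ moves along the utility–risk frontier. Let $J^\star$ be the supremum of $J$ over clairvoyant procedures.

Put $v_i=\lambda\sigma_i^2$. We assume $v_i<u_i$, which says that everyone is worth serving with some positive probability. Define

$$
f_i(x)=u_ix-\frac{v_i\,x}{1-x},\qquad \kappa_i^\star=1-\sqrt{v_i/u_i}.
$$

The function $f_i$ is concave on $[0,1)$ and is largest at $\kappa_i^\star$. By (1), a priority lottery analyzed with $\widehat\Delta$ has value $J=\mathbb E\sum_if_i(e_i)$.

**A benchmark for all procedures:** Call a set of applicants *matchable* if its members can be given distinct slots from their sets $N_i$. Let $\Pi$ be the convex hull of the indicator vectors of matchable sets. With $f_i(1)=-\infty$, let

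$$
\mathrm{OPT}=\max_{\pi\in\Pi}\sum_if_i(\pi_i).
$$

**Theorem 2 (Benchmark).** *In every environment, $J^\star\le\mathrm{OPT}+21\sqrt n$. A procedure with $\mathbb E(\widetilde\Delta-\Delta)=0$ for all $y$ has $J\le\mathrm{OPT}$.*

**Design when nobody leaves:** Since $e_i$ does not depend on $U_i$, every priority lottery satisfies

$$
J=\mathbb E\sum_i\int_0^{e_i}f_i'(x)\,dx=\mathbb E\sum_if_i'(U_i)\,Z_i. \tag{3}
$$

The value is thus the expected total weight of those served, where applicant $i$ has weight $f_i'(U_i)$. When nobody leaves, a priority queue serves the matchable set with the largest total score. This suggests the *marginal lottery*,

$$
\kappa_i=\kappa_i^\star,\qquad S_i(x)=f_i'(x)=u_i-\frac{v_i}{(1-x)^2}.
$$

**Theorem 3 (No forecast is needed).** *In every environment in which nobody leaves, the marginal lottery has value*

$$
J\ \ge\ \mathrm{OPT}-\sqrt n\ \ge\ J^\star-22\sqrt n.
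$$

*It also maximizes $J$ exactly among all priority lotteries analyzed with $\widehat\Delta$, including those tuned to the environment.*

A clairvoyant planner would compute a shadow price of capacity for each stretch of the horizon. She would then choose $\pi_i$ to make $f_i'(\pi_i)$ equal to that price. Under the marginal lottery, this $\pi_i$ is the probability that $i$'s score beats the price, whatever the price may be. The cutoffs of the queue then play the role of the prices.

A fixed number of tiers loses little.

**Corollary 1 (Tiered queues).** *Divide $[0,1]$ into $K$ equal intervals. Put listed applicants whose marginal scores fall in the same interval into one first-in, first-out queue. If nobody leaves, this design has*

$$
J\ge\mathrm{OPT}-\sqrt n-\frac1{8K^2}\sum_i\frac1{v_i}.
$$

**Design for the average treatment effect:** Suppose now that $y_{is}=y_i^1$ for all $s$, and that the target is $\Psi=\sum_i(y_i^1-y_i^0)$, which is $n$ times the sample ATE. Define $J_{\rm ATE}$ and $J^\star_{\rm ATE}$ as in (2), with $\Psi$ in place of $\Delta$. The infimum is now over $|y_i^z-\mu_i^z|\le\sigma_i$, for known predictions $\mu_i^0$ and $\mu_i^1$. The counterpart of $f_i$ is

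$$
g_i(x)=u_ix-v_i\Big(\frac1x+\frac1{1-x}\Big).
$$

For constant $\sigma_i$, this is the Lagrangian form of the ATE criterion of Lee et al.

**Theorem 4 (Average treatment effect).** *Suppose that nobody leaves and that $0<\underline v\le v_i\le1$. Suppose also that for some $\beta\in(0,1)$,*

$$
B-s+1\ \ge\ \beta\,\#\{i:\alpha_i\ge s\}\qquad\text{for } s=1,\dots,B+1. \tag{4}
$$

*Run the lottery with $S_i=g_i'$ and with $\kappa_i$ the zero of $g_i'$. Let $\gamma=\beta\sqrt{\underline v}/4$, and use the estimator*

$$
\widehat\Psi=\sum_i\Big\{\mu_i^1-\mu_i^0+\frac{Z_i(Y_i-\mu_i^1)}{\max(e_i,\gamma)}-\frac{(1-Z_i)(Y_i-\mu_i^0)}{1-e_i}\Big\}.
$$

*Then $J_{\rm ATE}\ge J_{\rm ATE}^\star-Cn^{7/8}$, where $C$ depends only on $\beta$ and $\underline v$.*

Condition (4) says exactly that some allocation could serve every applicant with probability $\beta$. The lottery does not use $\beta$, and (4) can be checked at the analysis stage. Since nobody leaves, every $e_i$ can be computed.

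**Design with departures and eligibility rules:** A planner who knows who will leave next can serve those applicants first, so foresight now has value. For $\rho\in(0,1)$, let $\kappa=1-\sqrt\rho$ and

$$
\phi_\rho(x)=z-\frac{\rho z}{1-z},\qquad z=\min(x,\kappa).
$$

Then $f_i=u_i\phi_{\rho_i}$ on $[0,\kappa_i^\star]$, where $\rho_i=v_i/u_i$.

Let $\nu$ range over step functions $[0,\infty)\to[0,\kappa]$ with finitely many steps, and put $\bar\nu(t)=\int_0^t\nu$. Define

$$
\Gamma(\rho)=\inf_{\nu\ne0}\frac{\int_0^\infty\mathrm e^{-t}\phi_\rho(\bar\nu(t))\,dt}{\int_0^\infty\mathrm e^{-t}\phi_\rho(\nu(t))\,dt},
$$

$$
H_\rho(x)=\sup_\nu\int_0^\infty\mathrm e^{-t}\big\{\Gamma(\rho)\,\phi_\rho(\nu(t))-\phi_\rho(x+\bar\nu(t))\big\}\,dt.
$$

The *robust lottery* has caps $\kappa_i^\star$ and scores $S_i=-u_iH_{\rho_i}'$, where the derivative is taken from the right. Again, each score depends only on the applicant's own record and draw.

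**Theorem 5 (Minimax optimality with departures).**

*(a) In every environment, the robust lottery has*

$$
J\ \ge\ \min_i\Gamma(\rho_i)\cdot\mathrm{OPT}\ \ge\ \min_i\Gamma(\rho_i)\cdot(J^\star-21\sqrt n).
$$

*(b) Fix $\rho\in(0,1)$ and $\epsilon>0$. There is $c>0$ such that every online procedure has*

$$
J\le(\Gamma(\rho)+\epsilon)\,J^\star
$$

*in some arbitrarily large environments with $\rho_i\equiv\rho$ and $J^\star\ge cn$. In these environments, applicants differ only in their departure times.*

*(c) We have $1-1/\mathrm e\le\Gamma(\rho)<1$, and $\Gamma(\rho)\to1-1/\mathrm e$ as $\rho\to0$.*

Thus, for each value of the trade-off parameter, the agency cannot improve its worst-case guarantee by revising priorities, adapting to outcomes or changing the estimator.

## 5 A numerical example

A large-$n$ calculation shows the cost of a wrong forecast. Take identical applicants with $u_i=1$, $\sigma_i=\sigma$ and $v_i<9/16$, who all arrive before the first slot. The agency expects $n/2$ slots and splits applicants at random between two equal queues. Only $n/4$ slots appear.

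The earlier half of the applicants are then served with probability $1/2$, and the later half with probability $0$. If effects can vary with arrival order, the ATE cannot be estimated consistently. The worst-case risk (1) is about $n\sigma^2/2$.

The lotteries of Theorems 3 and 4 serve everyone with probability $1/4$ and deliver the same utility. The first has risk about $n\sigma^2/3$ for $\Delta$. The second estimates the ATE with risk about $16\sigma^2/(3n)$.

## 6 Conclusion

Priority lotteries are usually adopted for administrative reasons. Our results show that they are also optimal experiments. They asymptotically match a clairvoyant planner when nobody leaves, and they give the best possible worst-case guarantee when applicants can leave.

There are three limitations. Departures must not react to lottery draws. A slot may go unused while only unlisted applicants are waiting. Finally, the effects at different waiting times refer to different recipients, so they do not by themselves measure the effect of delaying a given person.

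## Appendix A. How should confidence intervals be formed?

Let $\Lambda=1+\sum_{s<B}\max_i|a_{i,s+1}-a_{is}|$.

**Theorem 6 (Normal approximation).** *Suppose that $\kappa_i\le1-\gamma$ for some $\gamma>0$, that $|r_i|\le1$, and that $|a_{is}|\le1$. For every waitlist and priority lottery with $V_a>0$,*

$$
\sup_x\Big|\mathbb P\big(\widehat\Delta_a-\Delta_a\le x\,\widehat V_a^{1/2}\big)-\Phi(x)\Big|\le C_\gamma\Big(\frac{n\Lambda^2}{V_a^2}\Big)^{1/5}.
$$

The interval $\widehat\Delta_a\pm1.96\,\widehat V_a^{1/2}$ therefore has asymptotic coverage $95\%$ whenever $V_a$ is of order $n$ and $\Lambda=o(\sqrt n)$. For the total effect, $\Lambda=1$. For a range of waiting times in a system with $\tau$ allocation periods, $\Lambda\le\tau$.

## Appendix B. Proofs

We first turn priority into a time scale. Order the pairs $(i,x)$ with $x\in[0,\kappa_i]$ by decreasing $S_i(x)$, then by $i$, then by $x$. Let $t_i(x)\in[0,n]$ be the total Lebesgue measure of the pairs that precede $(i,x)$. Put $T_i=t_i(U_i)$ if $i$ is listed, and $T_i=\infty$ otherwise.

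For $x'>x$ we have $t_i(x')-t_i(x)\ge x'-x$. Hence $F_i(t)=\mathbb P(T_i\le t)$ is continuous, $F_i(t_i(x))=x$, and $F_i(n)=\kappa_i$. The $T_i$ are independent. Almost surely the finite ones are distinct and put the listed applicants in priority order.

**Lemma 2.** *(i) The allocation is the one in which each listed applicant $i$, at time $T_i$, takes the earliest free slot of $N_i$, if there is one.*

*(ii) Compare the runs with and without an applicant $k$. At each time, the run without $k$ has the same free slots and at most one extra slot. If $j\ne k$ chooses differently in the two runs, then without $k$ she takes the extra slot. With $k$, she either takes a later slot, which becomes the new extra slot, or takes nothing, after which the runs agree.*

*Proof.* (i) In the process described, a listed applicant with $s\in N_i$ who finds $s$ free takes either $s$ or an earlier slot. So $s$ goes to the highest-priority listed applicant with $s\in N_i$ who does not take an earlier slot. Induction on $s$ gives the claim.

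(ii) The runs agree before $T_k$. The slot taken by $k$, if any, is the first extra slot. Suppose that a later applicant's choice without $k$ is not the extra slot. Then she makes the same choice with $k$. The remaining case is the one described in the statement. ∎

Let $s_i(t)$ be the earliest slot of $N_i$ that is free just before time $t$, and let $s_i(t)=B+1$ if there is none. Set $a_{i,B+1}=0$.

### B.1 Proof of Lemma 1

The runs with and without $i$ agree before $T_i$. Up to a null set, $i$ is therefore listed and finds slot $s$ free exactly when $U_i\le c_{is}$. The first two claims follow from Lemma 2(i). If $Z_i=0$, then removing $i$ changes no assignment, and all of $N_i$ has been observed. ∎

### B.2 Proof of Theorem 1

The outcomes of recipients cancel, so $\widehat\Delta_a-\Delta_a=\sum_iw_ir_i$.

Use the filtration generated by the processes $\mathbb 1\{T_j\le t\}$ for $t\in[0,n]$. The processes

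$$
M_i(t)=\mathbb 1\{T_i\le t\}-\int_0^{t\wedge T_i}\frac{dF_i}{1-F_i}
$$

are martingales. They have continuous compensators and no common jumps, so they are orthogonal. Define the predictable processes

$$
I_i(t)=\mathbb 1\{t\le T_i,\ s_i(t)\le B\},\qquad a_i(t)=a_{i,s_i(t)},\qquad A_i(t)=\int_0^ta_i\,dF_i,\qquad h_i=a_i+\frac{A_i}{1-F_i}.
$$

We claim that

$$
w_i=\int_0^nI_ih_i\,dM_i. \tag{5}
$$

The process $I_i$ equals one up to some time $\zeta\le n$ and zero afterwards. Also, $d\{A_i/(1-F_i)\}=h_i\,dF_i/(1-F_i)$. So the compensator part of the integral in (5) is $-A_i(\zeta)/\{1-F_i(\zeta)\}$.

If $i$ is served, then $\zeta=T_i$, and adding the jump $h_i(T_i)$ leaves $a_{is_i}$. If $i$ is not served, then no jump is counted, $A_i(\zeta)=\bar a_i$, and $F_i(\zeta)=e_i$. This proves (5).

The integrands in (5) are bounded. Hence $\mathbb Ew_i=0$, and $\mathbb Ew_iw_j=0$ for $i\ne j$. By Lemma 1, both $w_i^2$ and $(1-Z_i)q_i/(1-e_i)$ have conditional mean $q_i$ given the other draws. This gives the formulas for $V_a$.

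For $a\equiv1$, we have $q_i=e_i+e_i^2/(1-e_i)=e_i/(1-e_i)$. For disjoint ranges, $\sum_l\bar a_i^l\le e_i$ and $\sum_l(\bar a_i^l)^2\le e_i^2$, which gives the last claim. ∎

### B.3 Proof of Theorem 2

**Lemma 3.** *Fix an environment and numbers $x_i\in[0,\kappa_i^\star]$. There is a prior on the outcomes allowed in (2) under which every procedure satisfies*

$$
\mathbb E\Big[\sum_iu_iZ_i-\lambda(\widetilde\Delta-\Delta)^2\Big]\le\sum_i\big\{f_i(x_i)+f_i'(x_i)(\pi_i-x_i)\big\}+21\sqrt n,
$$

*where $\pi_i=\mathbb EZ_i$. For unbiased procedures, there is a prior under which this holds without the term $21\sqrt n$.*

*Proof.* Rescale outcomes so that $\lambda=1$. Put $b_i=\sigma_ix_i/(1-x_i)$. Then $\sigma_i+b_i=\sigma_i/(1-x_i)\le\sqrt{u_i}\le1$.

Let $\delta^2=1/(2\sqrt n)$. Draw $\theta$ from the squared-cosine density $\chi$ on $[-\delta,\delta]$. This density vanishes at the endpoints and has Fisher information less than $10/\delta^2$. Given $\theta$, draw independent signs $\varepsilon_i$ with means $\theta b_i$. Set $y_i^0=\mu_i+\sigma_i\varepsilon_i$ and $y_{is}=\mu_i$.

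Let $\omega$ be the procedure's own randomness. Its error

$$
D=\widetilde\Delta+\sum_iZ_i\sigma_i\varepsilon_i
$$

is a function of $(\varepsilon,\omega)$. We may assume that $\mathbb ED^2<\infty$.

Order the applicants by $\max N_i$, with empty sets first. The restriction on the use of outcomes has two consequences. First, $Z_i$ is determined by $\omega$ and the signs that precede $i$ in this order. Second, if $Z_i=1$, then flipping $\varepsilon_i$ changes neither the allocation nor $\widetilde\Delta$.

Let $\eta_i=(\varepsilon_i-\theta b_i)/(1-\theta^2b_i^2)$. The derivative in $\theta$ of the log joint density of $(\theta,\varepsilon)$ is

$$
R=\frac{\chi'(\theta)}{\chi(\theta)}+\sum_ib_i\eta_i.
$$

Integrating over $\theta$ shows that $\mathbb E(DR)=0$. Since $\mathbb E(\eta_i\mid\theta)=0$ and $\mathbb E(\eta_i\varepsilon_i\mid\theta)=1$, the two consequences above give $\mathbb E(DZ_i\eta_i)=\sigma_i\pi_i$.

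Put $k_i=Z_i(\sigma_i+b_i)-b_i$ and

$$
G=\sum_i(\sigma_i+b_i)Z_i\eta_i-R=\sum_ik_i\eta_i-\frac{\chi'(\theta)}{\chi(\theta)}.
$$

Then $\mathbb E(DG)=\sum_i\pi_i\sigma_i(\sigma_i+b_i)$. Given $\theta$, the terms $k_i\eta_i$ are martingale differences in the order above. Moreover, $|k_i|\le1$ and $\mathbb E(\eta_i^2\mid\theta)\le1+2\delta^2$. Hence

$$
\mathbb EG^2\le\sum_i\{\pi_i\sigma_i^2+(1-\pi_i)b_i^2\}+2n\delta^2+10/\delta^2.
$$

The last two terms add up to $21\sqrt n$. Therefore

$$
\mathbb ED^2\ge2\mathbb E(DG)-\mathbb EG^2\ge\sum_i\{\pi_i(\sigma_i+b_i)^2-b_i^2\}-21\sqrt n.
$$

The claim follows because $u_i-(\sigma_i+b_i)^2=f_i'(x_i)$ and $b_i^2=f_i(x_i)-x_if_i'(x_i)$.

For an unbiased procedure, fix $\theta=0$ and take $R=\sum_ib_i\varepsilon_i$. Now $\mathbb E(D\mid\varepsilon)=0$ gives $\mathbb E(DR)=0$, and the same calculation has no remainder. ∎

*Proof of Theorem 2.* Let $\pi^\star$ attain $\mathrm{OPT}$. The set $\Pi$ is closed under decreasing coordinates toward zero, so $\pi_i^\star\le\kappa_i^\star$. Apply Lemma 3 with $x=\pi^\star$. The vector $\pi$ lies in the convex set $\Pi$, so optimality gives $\sum_if_i'(\pi_i^\star)(\pi_i-\pi_i^\star)\le0$. Finally, the infimum in (2) is at most the average under the prior. ∎

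### B.4 Proofs of Theorem 3 and Corollary 1

Suppose that nobody leaves, and let $L_s=\{i:\alpha_i\ge s\}$. By Hall's theorem, a set $I$ is matchable exactly when $|I\cap L_s|\le B-s+1$ for all $s\le B+1$. The sets $L_s$ are nested, so this system is totally unimodular, and

$$
\Pi=\Big\{\pi\in[0,1]^n:\sum_{i\in L_s}\pi_i\le B-s+1\text{ for all }s\le B+1\Big\}. \tag{6}
$$

**Lemma 4.** *Suppose that nobody leaves, and consider any priority lottery.*

*(i) A listed applicant $i$ is rejected exactly when some $L_s\ni i$ contains $B-s+1$ served applicants of higher priority. The served set is thus the output of the greedy algorithm, run in priority order, on the matroid of matchable sets.*

*(ii) Let $W_i=\psi\circ S_i$, where $\psi$ is nondecreasing with values in $[0,1]$. For every $\pi\in\Pi$ with $\pi_i\le\kappa_i$,*

$$
\mathbb E\sum_i\int_0^{e_i}W_i\ \ge\ \sum_i\int_0^{\pi_i}W_i-\sqrt n.
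$$

*Proof.* (i) If such an $L_s$ exists, its served members fill slots $s,\dots,B$, so $i$ is rejected.

Conversely, suppose that $i$ is rejected. Take the smallest $s$ such that slots $s,\dots,B$ are all taken at time $T_i$. Then $s\le\alpha_i$. Either $s=1$ or slot $s-1$ is free. Each occupant $j$ of slots $s,\dots,B$ took her earliest free slot, so $\alpha_j\ge s$.

(ii) The matchable sets form a transversal matroid. The greedy algorithm maximizes total weight on a matroid (Edmonds, 1971). So the served set maximizes $\sum_iW_i(U_i)$ over matchable sets of listed applicants.

Consider $I=\{i:U_i\le\pi_i\}$, whose expected weight is $\sum_i\int_0^{\pi_i}W_i$. By the deficiency form of Hall's theorem, $I$ becomes matchable after we delete

$$
\max_s\big(|I\cap L_s|-(B-s+1)\big)_+\ \le\ \max_s\Big|\sum_{i\in L_s}\big(\mathbb 1\{U_i\le\pi_i\}-\pi_i\big)\Big|
$$

of its members. The right side is a maximum of partial sums of independent centered variables, each with variance at most $1/4$. By Doob's inequality, its mean is at most $\sqrt n$.

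Each deletion costs weight at most one. The expected weight of the served set is $\mathbb E\sum_i\int_0^{e_i}W_i$, as in (3). This proves the claim. ∎

*Proof of Theorem 3.* The marginal scores lie in $[0,1]$. Lemma 4(ii), with $W_i=f_i'$ and $\pi=\pi^\star$, gives $J\ge\mathrm{OPT}-\sqrt n$. Theorem 2 gives the second inequality.

For almost every draw, the marginal lottery maximizes $\sum_if_i'(U_i)Z_i$ over all matchable sets, because the unlisted applicants have negative weight. By (3), no priority lottery has a larger value. ∎

*Proof of Corollary 1.* Let $m(z)$ be the midpoint of the interval containing $z$. The tiered design is the priority lottery with scores $m\circ f_i'$.

Under the substitution $z=f_i'(x)$, the Jacobian is $\sqrt{v_i}/\{2(u_i-z)^{3/2}\}$. It is increasing on $[0,u_i-v_i]$ and is at most $1/(2v_i)$. The integral of $z-m(z)$ over any subinterval of $[0,1]$ is at most $1/(8K^2)$ in absolute value. The second mean value theorem therefore gives

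$$
\Big|\int_0^x(f_i'-m\circ f_i')\Big|\le\frac1{16v_iK^2}\qquad\text{for }x\le\kappa_i^\star.
$$

Apply Lemma 4(ii) with $W_i=m\circ f_i'$, and use this bound at $x=e_i$ and at $x=\pi_i^\star$. ∎

### B.5 Proof of Theorem 4

Rescale so that $\lambda=1$. Constants $C$ depend only on $\beta$ and $\underline v$. Put $M=1+4/\beta^2$. From $g_i'(x)=u_i+v_i/x^2-v_i/(1-x)^2$, one checks that

$$
g_i'(x)<M\ \text{ for }x\ge\beta/2,\qquad g_i'(\gamma)\ge M+1,\qquad \tfrac12\le\kappa_i\le1-\gamma,\qquad g_i''\le-\underline v.
$$

By (4) and (6), the constant vector $\beta$ lies in $\Pi$. Let $\pi^\star$ now maximize $\sum_ig_i(\pi_i)$ over $\Pi\cap(0,1)^n$. Then $\pi_i^\star\le\kappa_i$. Write $A=\sum_i\sigma_i^2/\{\pi_i^\star(1-\pi_i^\star)\}$.

*Step 1: $g_i'(\pi_i^\star)\le M$, and hence $\pi_i^\star>\gamma$.* Suppose that this fails for some $i$. Then some constraint in (6) that involves $i$ is tight, since otherwise we could raise $\pi_i^\star$. Let $L_s$ be the smallest tight set containing $i$. By (4), it contains some $j$ with $\pi_j^\star\ge\beta$, so that $g_j'(\pi_j^\star)<M$. Moving a little mass from $j$ to $i$ is feasible and raises the objective. This is a contradiction.

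*Step 2: $e_i$ is close to $\pi_i^\star$.* Let $W_i=\min(g_i',M+1)$. Apply Lemma 4(ii) to $W_i/(M+1)$. Since $(\mathbb Ee_i)_i\in\Pi$, optimality also gives $\sum_iW_i(\pi_i^\star)(\mathbb Ee_i-\pi_i^\star)\le0$. Together these yield

$$
\mathbb E\sum_i\int_{\pi_i^\star}^{e_i}\{W_i(\pi_i^\star)-W_i(x)\}\,dx\le(M+1)\sqrt n.
$$

The function $W_i$ is nonincreasing, and Step 1 gives $|W_i(\pi_i^\star)-W_i(x)|\ge\underline v|x-\pi_i^\star|$. So each integral is at least $\underline v(e_i-\pi_i^\star)^2/2$. By Cauchy–Schwarz,

$$
\sum_i\mathbb E|e_i-\pi_i^\star|\le Cn^{3/4}. \tag{7}
$$

*Step 3: few applicants have $e_i<\gamma$.* Such an applicant would be rejected with the draw $\gamma$. By Lemma 4(i) and (4), she belongs to a set $L_s$ in which at least $\beta|L_s|$ members have scores above $M$. These members have draws below $\beta/2$.

Let $Q$ be the size of the largest $L_s$ with at least $\beta|L_s|$ draws below $\beta/2$. Since the sets are nested, at most $Q$ applicants have $e_i<\gamma$. Hoeffding's inequality gives $\mathbb P(Q=k)\le\exp(-\beta^2k/2)$, so $\mathbb EQ^2\le C$.

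*Step 4: the risk of $\widehat\Psi$.* Put $r_i^z=y_i^z-\mu_i^z$, $\tilde e_i=\max(e_i,\gamma)$ and $Z_i^\star=\mathbb 1\{U_i\le\pi_i^\star\}$. Define

$$
\xi_i^1=\frac{\mathbb 1\{U_i\le\tilde e_i\}}{\tilde e_i}-\frac{Z_i^\star}{\pi_i^\star},\qquad
\xi_i^0=\frac{1-Z_i}{1-e_i}-\frac{1-Z_i^\star}{1-\pi_i^\star}.
$$

Up to an error of at most $Q/\gamma$,

$$
\widehat\Psi-\Psi=\sum_i(Z_i^\star-\pi_i^\star)\Big(\frac{r_i^1}{\pi_i^\star}+\frac{r_i^0}{1-\pi_i^\star}\Big)+\sum_ir_i^1\xi_i^1-\sum_ir_i^0\xi_i^0. \tag{8}
$$

The first sum has independent centered terms and variance at most $A\le Cn$. We show that within each of the other two sums the terms are orthogonal.

The processes $\mathbb 1\{T_i>t\}/\{1-F_i(t)\}$ are independent bounded martingales. The variable $\xi_i^0$ is the difference between the values of the $i$th process at two stopping times. One is the time at which the last free slot of $N_i$ is taken, capped at $n$. The other is $t_i(\pi_i^\star)$. Stopping preserves orthogonality, so $\mathbb E\xi_i^0\xi_j^0=0$ for $i\ne j$.

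For $\xi_i^1$, run time backward from $n$, revealing the set $\{j:T_j<t\}$ at time $t$. Consider the processes $\mathbb 1\{T_i<t\}/F_i(t)$, each frozen once $F_i(t)$ falls to $\gamma$. They are independent bounded martingales in this filtration.

By Lemma 4(i), $i$ would be served at time $t$ exactly when adding her raises the matroid rank of $\{j\ne i:T_j<t\}$. This event is known at time $t$. So the largest $t\le n$ at which she would be served is a stopping time. The $i$th process equals $\mathbb 1\{U_i\le\tilde e_i\}/\tilde e_i$ at that time, and $Z_i^\star/\pi_i^\star$ at time $t_i(\pi_i^\star)$, almost surely. Hence $\mathbb E\xi_i^1\xi_j^1=0$ for $i\ne j$.

Conditioning on the other draws gives $\mathbb E(\xi_i^z)^2\le\gamma^{-2}\mathbb E|e_i-\pi_i^\star|$. By (7), the last two sums in (8) have $L^2$ norm at most $Cn^{3/8}$. Therefore $\mathbb E(\widehat\Psi-\Psi)^2\le A+Cn^{7/8}$. Using (7) again for the utility, we get

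$$
J_{\rm ATE}\ge\sum_ig_i(\pi_i^\star)-Cn^{7/8}.
$$

*Step 5: the benchmark.* Let $b_i^1=\sigma_i/\pi_i^\star$ and $b_i^0=-\sigma_i/(1-\pi_i^\star)$. Draw $\theta$ as in Lemma 3, but with $\delta=\gamma n^{-2/5}/2$. Draw independent $X_i$ uniform on $[-1,1]$, and set

$$
y_i^z=\mu_i^z+\sigma_i\operatorname{sign}(\theta b_i^z-X_i).
$$

The sign in arm $z$ has mean $\theta b_i^z$ given $\theta$. The two signs of an applicant differ with probability at most $C\delta$. So $\mathbb E(\Psi\mid\theta)$ is a constant plus $A\theta$, and $\operatorname{Var}(\Psi\mid\theta)\le Cn\delta$.

Take any procedure, with estimator $\widetilde\Psi$, and let $\pi_i=\mathbb EZ_i$. It observes one sign per applicant, and only after $Z_i$ is settled. Let $\mathcal I$ be its expected Fisher information about $\theta$ plus the information of the prior. Then

$$
n\underline v\ \le\ \mathcal I\ \le\ \sum_i\{\pi_i(b_i^1)^2+(1-\pi_i)(b_i^0)^2\}+Cn\delta^2+10/\delta^2.
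$$

The van Trees inequality (Gill and Levit, 1995) states that $\mathbb E\{\widetilde\Psi-\mathbb E(\Psi\mid\theta)\}^2\ge A^2/\mathcal I$. Since $A^2/\mathcal I\le Cn$, the triangle inequality in $L^2$ gives

$$
\mathbb E(\widetilde\Psi-\Psi)^2\ \ge\ A^2/\mathcal I-Cn\sqrt\delta\ \ge\ 2A-\mathcal I-Cn\sqrt\delta.
$$

Substituting the bound on $\mathcal I$, the value of the procedure is at most

$$
\sum_i\{g_i(\pi_i^\star)+g_i'(\pi_i^\star)(\pi_i-\pi_i^\star)\}+Cn^{4/5}\ \le\ \sum_ig_i(\pi_i^\star)+Cn^{4/5}.
$$

Together with Step 4, this proves the theorem. ∎

### B.6 Proof of Theorem 5

We drop the subscript $\rho$ where possible.

*Part (a).* The function $\phi$ is concave, nondecreasing, 1-Lipschitz and constant on $[\kappa,\infty)$. Hence $H$ is convex, nonincreasing, 1-Lipschitz and constant on $[\kappa,\infty)$. The definition of $\Gamma$ gives $H(0)=0$. So $S_i$ is nonnegative, nonincreasing and right-continuous, and $S_i(\kappa_i^\star)=0$.

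Fix $z\in[0,\kappa]$. Restricting the supremum in $H$ to functions $\nu$ that equal $z$ on $[0,\delta)$ gives

$$
H(x)\ge\int_0^\delta\mathrm e^{-t}\{\Gamma\phi(z)-\phi(x+tz)\}\,dt+\mathrm e^{-\delta}H(x+\delta z).
$$

Subtract $H(x)$, divide by $\delta$ and let $\delta\downarrow0$. This yields $\phi(x)+H(x)-zH'(x)\ge\Gamma\phi(z)$. After multiplying by $u_i$, we have

$$
f_i(x)-\int_0^xS_i+zS_i(x)\ \ge\ \Gamma(\rho_i)f_i(z)\qquad\text{for }x,z\in[0,\kappa_i^\star]. \tag{9}
$$

Let $P_s$ be the score of the winner of slot $s$, or zero if $s$ is unfilled. We claim that $P_s\ge S_i(e_i)$ for every $s\in N_i$.

This is clear if $e_i=\kappa_i^\star$. Otherwise $c_{is}\le e_i<\kappa_i^\star$. So in the run without $i$, slot $s$ has a winner who outranks $(i,x)$ for every $x>e_i$. By right-continuity, that winner's score is at least $S_i(e_i)$. By Lemma 2(ii), slot $s$ is taken no later in priority time when $i$ is present. This proves the claim.

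It follows that $\sum_sP_s\ge\sum_{i\in I}S_i(e_i)$ for every matchable set $I$. Hence $\sum_sP_s\ge\sum_i\pi_i^\star S_i(e_i)$, where $\pi^\star$ attains $\mathrm{OPT}$. On the other hand,

$$
\mathbb E\sum_sP_s=\mathbb E\sum_iS_i(U_i)Z_i=\mathbb E\sum_i\int_0^{e_i}S_i.
$$

Combining these two facts with (9) gives

$$
J=\mathbb E\sum_if_i(e_i)\ \ge\ \mathbb E\sum_i\Big\{f_i(e_i)-\int_0^{e_i}S_i+\pi_i^\star S_i(e_i)\Big\}\ \ge\ \sum_i\Gamma(\rho_i)f_i(\pi_i^\star).
$$

Since $f_i(\pi_i^\star)\ge0$, this proves the first inequality. Theorem 2 gives the second.

*Part (b).* Choose $\nu$ whose ratio in the definition of $\Gamma$ is less than $\Gamma+\epsilon/2$. Take $n=dm$ applicants with $u_i=1$, $\mu_i=0$ and $v_i=\rho$. Split them uniformly at random into groups $1,\dots,d$ of size $m$. Put

$$
z_k=\nu\Big(-\log\Big(1-\frac{k-1}d\Big)\Big),\qquad x_k=\sum_{l\le k}\frac{z_l}{d-l+1}.
$$

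Everyone is present at the start. In stage $k$, $\lfloor mz_k\rfloor$ slots are released, and then group $k$ leaves. Given the split, draw outcomes from the prior of Lemma 3, using the point $\min(x_k,\kappa)$ for the members of group $k$.

Consider the moment at which an online procedure assigns a slot of stage $l$. It has seen no untreated outcome from groups $l,\dots,d$, and all treated outcomes are zero. Given its history and the membership of the earlier groups, the split of the remaining applicants is therefore still uniform. The slot thus goes to a given group $k\ge l$ with probability at most $1/(d-l+1)$. So the expected number served in group $k$ is at most $mx_k$.

Now average Lemma 3 over the split. The slope of $\phi$ at $\min(x_k,\kappa)$ is nonnegative, and it is zero when $x_k\ge\kappa$. The linear terms therefore have nonpositive mean. For some split, it follows that

$$
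J\le m\sum_k\phi(x_k)+21\sqrt n.
$$

A clairvoyant procedure can reserve the slots of stage $k$ for group $k$ and run the marginal lottery within each group. By Theorems 1 and 3,

$$
J^\star\ge m\sum_k\phi(\lfloor mz_k\rfloor/m)-d\sqrt m.
$$

If $d\to\infty$ and $k/d\to1-\mathrm e^{-t}$, then $x_k$ is a Riemann sum that converges to $\bar\nu(t)$. By bounded convergence,

$$
\frac1d\sum_k\phi(x_k)\to\int_0^\infty\mathrm e^{-t}\phi(\bar\nu)\,dt,\qquad
\frac1d\sum_k\phi(z_k)\to\int_0^\infty\mathrm e^{-t}\phi(\nu)\,dt>0.
$$

Fixing a large $d$ and letting $m\to\infty$ proves (b).

*Part (c).* Since $\phi(0)=0$ and $\phi'(\kappa)=0$, we have $\phi(x)=\int_0^\kappa\min(x,b)\,|\phi''(b)|\,db$. It is therefore enough to bound the ratio from below with $\min(\cdot,b)$ in place of $\phi$.

Put $\nu_b=\min(\nu,b)$, and let $T\in[1,\infty]$ be the first time at which $\int_0^T\nu_b=b$. The denominator is $\int_0^\infty\mathrm e^{-t}\nu_b$. By Fubini's theorem, the numerator is at least $\int_0^T\mathrm e^{-t}\nu_b$.

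If $T=\infty$, the ratio is at least one. Otherwise $\nu_b\le b$ gives

$$
\int_0^T\mathrm e^{-t}\nu_b\ \ge\ b\int_{T-1}^T\mathrm e^{-t}\,dt=(\mathrm e-1)\,b\,\mathrm e^{-T}\ \ge\ (\mathrm e-1)\int_T^\infty\mathrm e^{-t}\nu_b,
$$

so the ratio is at least $1-1/\mathrm e$.

For the upper bound, take $\nu\equiv\kappa$. The ratio is then $\int_0^\infty\mathrm e^{-t}\phi(\kappa t)\,dt/\phi(\kappa)$, which is less than one. As $\rho\to0$, it tends to $\int_0^\infty\mathrm e^{-t}\min(t,1)\,dt=1-1/\mathrm e$. ∎

### B.7 Proof of Theorem 6

By (5), the error $\widehat\Delta_a-\Delta_a$ is the terminal value of the martingale $D(t)=\sum_ir_i\int_0^tI_ih_i\,dM_i$. Its jumps are at most $1/\gamma$. Its terminal predictable variation is

$$
\langle D\rangle=\sum_ir_i^2\int_0^nI_ih_i^2\,\frac{dF_i}{1-F_i},
$$

which has mean $V_a$. We first show that

$$
\operatorname{Var}\langle D\rangle+\operatorname{Var}\widehat V_a\le C_\gamma n\Lambda^2. \tag{10}
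$$

Put $\ell(s)=\sum_{s'<s}\max_i|a_{i,s'+1}-a_{is'}|$ for $s\le B$, and $\ell(B+1)=\Lambda$. Fix $k$ and condition on $U_k$. For $j\ne k$, let $s_j^-(t)$ be the version of $s_j(t)$ in the run without $k$. Define

$$
d_j(t)=\ell(s_j(t))-\ell(s_j^-(t))\ge0,\qquad \delta_j=\int_0^{T_j\wedge n}d_j\,\frac{dF_j}{1-F_j}.
$$

By Lemma 2(ii), the extra slot only moves to later slots. So the sum of $d_j(T_j)$ over listed $j\ne k$ telescopes and is at most $\Lambda$.

The $d_j$ are predictable, so $\sum_j\delta_j$ is the compensator of this sum. The difference between the two has second moment $\mathbb E\sum_jd_j(T_j)^2\le\Lambda^2$. Hence $\mathbb E(\sum_j\delta_j)^2\le4\Lambda^2$.

For $t\le T_j$, removing $k$ changes each of $I_j(t)$, $a_j(t)$ and $a_j(t)^2$ by at most $2d_j(t)$. It therefore changes their integrals against $dF_j$ by at most $2\delta_j$. So the $j$th term of $\langle D\rangle$ changes by at most $C_\gamma\delta_j$.

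The same bound holds for the $j$th term of $\widehat V_a$ if $j$ is unserved in both runs, because $e_j$ and $q_j$ are Lipschitz functions of those integrals. If $j$ is served in both runs, that term is zero in both. By Lemma 2(ii), at most one $j\ne k$ is served in just one run. Her terms, and those of $k$, are bounded by $C_\gamma$.

Each of $\langle D\rangle$ and $\widehat V_a$ is thus within $C_\gamma\Lambda$ in $L^2$ of a variable that does not depend on $U_k$. The Efron–Stein inequality gives (10).

Haeusler (1988) shows that a square-integrable martingale $X$ started at zero satisfies, at its terminal time,

$$
\sup_x|\mathbb P(X\le x)-\Phi(x)|\le C\Big\{\mathbb E\sum_t|X(t)-X(t-)|^4+\mathbb E(\langle X\rangle-1)^2\Big\}^{1/5}.
$$

Apply this to $X=D/V_a^{1/2}$, and put $\eta=n\Lambda^2/V_a^2$. We may assume that $\eta\le1/8$. There are at most $n$ jumps, so (10) makes the right side at most $C_\gamma\eta^{1/5}$.

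Finally, (10) and Chebyshev's inequality give $\mathbb P(|\widehat V_a/V_a-1|>\eta^{1/3})\le C_\gamma\eta^{1/3}$. Replacing $V_a$ by $\widehat V_a$ therefore adds at most $C_\gamma\eta^{1/3}$ to the bound. ∎
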